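\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Supervised Distributed Computing under an Adversarial Majority in $O(D+\log n)$ Rounds with $O(nd)$ Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Supervised Distributed Computing under an Adversarial Majority}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In supervised distributed computing, a reliable supervisor that never sees any data has a task graph evaluated by randomly sampled workers, each of which is adversarial with probability at most $\beta$. Augustine, Scheideler and Werthmann evaluate a graph with $n$ tasks, span $D$ and degree $d$ in $O(D+\log n)$ rounds if $\beta$ is below roughly $d^{-2}$. A later strategy tolerates every constant $\beta<1$, with $O(D\log d\log\log n+\log n)$ rounds and $\Theta(\log n)$ workers per task. We remove both the slowdown and the logarithmic replication. Like these works, we assume that honest workers can verify task outputs and stay available. For all constants $\beta<1$ and $\epsilon>0$, our strategy evaluates any task graph, with high probability, in $O(D+\log n)$ rounds with at most $(1+\epsilon)n$ executions by honest workers and $O(nd)$ transmissions of inputs and outputs. These bounds are totals. Workers serve several tasks, and one worker may take part in $d\cdot\polylog n$ transmissions, possibly within one round. Some reuse of workers is necessary: for $\beta>0$, strategies with $O(n)$ expected executions in which every worker executes at most once need $\Omega(D\log^* d)$ rounds on some graphs.
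\end{abstract}

\section{Introduction}

Large computations are commonly split into tasks that a master hands out to workers. If the workers are anonymous volunteers, some of them will return wrong results or none at all. The traditional remedy is to route every result through the master, which checks and stores it. The bandwidth of one machine then limits the whole system.

Augustine, Scheideler and Werthmann~\cite{ASW} proposed to replace the master by a \emph{supervisor} that only makes scheduling decisions. The workers pass results directly to each other and check what they receive. If a worker reports a bad input, the supervisor rolls the computation back. This works as long as adversarial workers are rare. When they form a majority, the supervisor faces two problems. If it keeps only a constant number of copies of each result, many results end up in adversarial hands only and have to be recomputed. If it recomputes a result whenever some workers report it missing, the adversary can have everything recomputed again and again, and no vote can expose the false reports.

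Augustine, Hillebrandt, Kumar, Scheideler and Werthmann~\cite{AHKSW} avoid both problems by assigning $\Theta(\log n)$ workers to every task, one after the other. This tolerates any constant fraction of adversarial workers below one, and few tasks are executed twice. However, it brings back the logarithmic communication overhead that supervision was meant to avoid, and every level of the task graph takes more than a constant number of rounds. This leaves the following question:

\medskip
\emph{Can a supervisor tolerate an adversarial majority on arbitrary task graphs without logarithmic replication, and as fast as it tolerates a tiny adversarial minority?}
\medskip

We show that it can. The supervisor need not decide whether any particular report is true. It suffices to predict how many reports an honest worker makes over many randomly chosen tasks, and to hold all workers to that number.

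\subsection{Supervised distributed computing framework}\label{sec:model}

We use the framework of~\cite{ASW,AHKSW}. A computation is a directed acyclic graph (DAG) $G=(V,E)$ with $n$ tasks, known to the supervisor. Executing a task requires the outputs of all its predecessors. Each of the $n_0$ \emph{initial} tasks, which have no predecessor, requires an input stored at the \emph{source}. The outputs of the \emph{final} tasks, which have no successor, must reach the \emph{target}. The \emph{span} $D$ is the length of a longest directed path. We write $d_v$ for the indegree of $v$, and $d$ with $2\le d\le n$ for a bound on all indegrees and outdegrees.

The supervisor, the source and the target are reliable. The supervisor obtains new workers from a sampler. The samples are independent and identically distributed, and each is adversarial with probability at most $\beta$, where the constant $\beta<1$ is known. A single adversary with full knowledge of the past and the present controls all adversarial workers. It cannot corrupt an honest worker or disturb messages between honest parties. Honest workers stay available until the computation ends.

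As in the scheduling results of~\cite{ASW,AHKSW}, verification is a black box. An honest worker can decide whether a given string is the correct output of a given task, and the target can do so for the final tasks.

Time proceeds in synchronous \emph{rounds}. The first part of a round is long enough for all requests, transfers and checks that the strategy prescribes. In the second part, each worker can execute one task. This reflects the premise of~\cite{AHKSW} that receiving and checking an output takes much less time than computing it.

We say that $x$ \emph{asks} $y$ for an input or output if the supervisor introduces the two for one transfer of that item. An honest $y$ then sends the item if it has it. The supervisor grants only requests that the strategy allows, and honest parties ignore all other messages. Every granted transfer counts as one \emph{transmission}, whoever asked for it and whatever is delivered. Hence the number of transmissions bounds the number of items that honest parties send, receive and verify, including those that the adversary makes them waste.

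Throughout, $c\ge1$ is an arbitrary constant, \emph{w.h.p.} means with probability at least $1-n^{-c}$, and $n$ is sufficiently large. Hidden constants in upper bounds depend only on $\beta$ and $c$.

\subsection{Related work}

The main theorem of~\cite{ASW} (Theorem~2 there) states that if $\beta\le(4d+2)^{-2-\delta}$ for a constant $\delta>0$, then every DAG can be evaluated in $O(D+\log n)$ rounds w.h.p., while the source and the target handle each item $O(1)$ times in expectation. It does not bound the work of the workers. That paper proves a constant work overhead for paths, matrix multiplication and sorting, each for small constant $\beta$.

The closest work is~\cite{AHKSW}, which to our knowledge has the best previous result for large $\beta$. For every constant $\beta<1$, it finishes in $O(D\log d\log\log n+\log n)$ rounds w.h.p., and each task is executed by $1+o(1)$ honest workers in expectation. Each of the $\Theta(\log n)$ workers of a task communicates with $O(d\log d\log\log n)$ others, and there are $\Omega(n\log n)$ transmissions even on a path. Both papers first subdivide edges to obtain a leveled network, which can add many tasks. We take from~\cite{AHKSW} the idea that the workers of a task act in turn and try to copy its output before computing it.

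Several other ingredients also have precedents. Recording disputes so that the adversary can cause only a bounded number of failures is the dispute control technique of Beerliov\'a-Trub\'iniov\'a and Hirt~\cite{BH}. Trust graphs in which the honest parties form a clique are used against a dishonest majority by Wan, Xiao, Shi and Devadas~\cite{WXSD}. Restraining dishonest players by limiting the number of reports per player appears in the work of Awerbuch, Patt-Shamir, Peleg and Tuttle~\cite{APPT} on collaborative search. Our timetable follows Brent~\cite{Brent}. Our bound on waiting times is a union bound over paths, in the spirit of the delay sequence arguments of~\cite{Ranade,ASW}. The tower recurrence in our lower bound is familiar from parallel load balancing~\cite{LW}.

\subsection{Our contributions}

Our main result is Theorem~\ref{thm:main}. In the framework above, for all constants $\beta<1$ and $\epsilon>0$ and for every DAG, it gives the following:
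\begin{itemize}
\item the computation succeeds within $O(D+\log n)$ rounds, w.h.p.;
\item honest workers perform at most $(1+\epsilon)n$ executions;
\item the number of transmissions and the work of the supervisor are $O(nd)$, w.h.p.\ and in expectation;
\item the source sends $O(n_0+\log^6n)$ inputs, and the target receives each final output $O(1)$ times in expectation.
\end{itemize}
No edge is subdivided. The theorem also allows $\epsilon$ to decrease with $n$, as shown in Table~\ref{tab}. If an execution costs one unit and a transmission with its verification costs $O(1/d)$ units, then for constant $\epsilon$ the honest workers spend $O(n)$ units in total. This is the constant overhead that~\cite{ASW} asked for.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l|l}
 & $\beta$ & rounds & honest executions & transmissions\\\hline
\cite{ASW} & $\le(4d+2)^{-2-\delta}$ & $O(D+\log n)$ & not stated & not stated\\
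\cite{AHKSW} & $<1$ & $O(D\log d\log\log n+\log n)$ & $(1+o(1))n$ expected & $\Omega(n\log n)$\\
here, constant $\epsilon$ & $<1$ & $O(D+\log n)$ & $(1+\epsilon)n$ & $O(nd)$\\
here, $\epsilon=1/\sqrt{\log n}$ & $<1$ & $O(D+\log n)$ & $(1+o(1))n$ & $O(nd+n(\log\log n)^2)$
\end{tabular}
\caption{Strategies for arbitrary DAGs. In the first two rows, $n$ includes the tasks added by subdividing edges.}\label{tab}
\end{table}

Our bounds count items rather than bits, so they are meant for tasks and outputs of comparable size. They are also totals, whereas~\cite{AHKSW} bounds the expected executions of each task and has a smaller load per worker. In our strategy one worker can take part in $d\cdot\polylog n$ transmissions, and a round must leave time for these.

Section~\ref{sec:dag} proves the main theorem. Section~\ref{sec:majority} removes the additive $\log^6n$ for the source when $\beta<1/2$ and inputs can be verified. Section~\ref{sec:single} shows that our bounds cannot be reached by strategies that sample a new worker for every execution, as both earlier ones do.

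\section{The Case of Arbitrary DAGs}\label{sec:dag}

Our strategy combines two mechanisms. Small \emph{crews} of workers execute the tasks. A crew stays together for several tasks and learns which members fail to deliver, so it needs only a constant number of rounds and about one execution per task. However, crews may fail on a small fraction of the tasks.

The second mechanism stores outputs and recomputes missing ones. It is run by \emph{keepers}, which pay for every repair with tokens. The total supply of tokens is so small that it does no harm if all of them are wasted. On the other hand, every keeper looks after many random tasks, so no honest keeper runs out of tokens, w.h.p.

\subsection{Scheduling Strategy}

\paragraph*{Parameters}
Let $1/\sqrt{\log n}\le\epsilon\le1$, and put $\alpha=1-\beta$, $\gamma=\alpha^2/2$ and $\ell=\lfloor2/\alpha\rfloor$. For a large constant $C$, let $\theta=(d/\epsilon)^C$ and
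\[
k=\Big\lceil\frac4\gamma\ln\theta\Big\rceil,\quad
J=\Big\lceil\frac{(c+2)\ln n}{\ln\theta}\Big\rceil,\quad
t=\Big\lceil\frac8\alpha\ln\frac{k^4}{\epsilon}\Big\rceil,\quad
m=\Big\lceil\frac{8t^3}{\epsilon}\Big\rceil,\quad
B=\lceil\log^4n\rceil .
\]
A task will have up to $J$ tiers of $k$ keepers. A crew will have $t$ members and at most $m$ tasks, and a keeper will have $B$ tokens. We choose $C=C(\beta,c)$ such that
\begin{equation}\label{eq:C}
C\ge32(c+2),\qquad k\ge2520/\alpha,\qquad \theta\ge k^4m/\epsilon .
\end{equation}
This is possible because $\theta\ge2^C$ and $k^4m/\epsilon\le A\theta^{2/C}\ln^7\theta$ for some $A$ that depends only on $\beta$. Note that $k=O(\log(d/\epsilon))$, $t=O(k)$ and $kJ=O(\log n)$. Moreover, $t=O(\log\log n)$, and hence $m=O(\log n)$.

\paragraph*{Timetable}
The \emph{level} of a task is the length of a longest path ending in it. Let $V_0$ be the set of initial tasks, which form level $0$, and let $V_1=V\setminus V_0$. Cut each level contained in $V_i$ into \emph{batches} of $\lceil|V_i|/m\rceil$ tasks, the last of which may be smaller. There are at most $2m$ full batches and $D+1$ others. Number the batches $1,\dots,K$ in order of their levels, so $K\le D+2m+1$.

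A \emph{phase} consists of $\ell+4$ rounds. A task $v$ in batch $b$ has the \emph{start phase} $\sigma(v)=2b$. Thus $\sigma(u)\le\sigma(v)-2$ for every edge $(u,v)$. The run ends after phase $2K+J+2$.

For each $i\in\{0,1\}$ and each $j$, list the $j$th tasks of the batches in $V_i$, and cut this list into \emph{lanes} of $m$ tasks, the last of which may be shorter. The tasks of a lane have distinct start phases, and $V_i$ has at most $2|V_i|/m+1$ lanes.

\paragraph*{Crews}
Every lane has a crew of $t$ newly sampled workers. The supervisor records which members \emph{trust} which. At first, every member trusts every member, including itself.

From this record the supervisor computes a list of \emph{leaders}. It starts with all members uncovered. As long as some member is trusted by at least $\alpha t/2$ uncovered members, it appends the first such member to the list and marks all members that trust it as covered. The list has at most $\ell$ entries.

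A crew member \emph{tries} a task $v$ as follows. If $v$ is initial, it asks the source for the input. Otherwise, for each predecessor $u$, it asks the keepers in tier $0$ of $u$ (defined below) in order, until it obtains the correct output. It may make at most $Q_v=\lceil2d_v/\gamma\rceil+8k$ requests in all. If it obtains everything that $v$ requires, it executes $v$.

In phase $\sigma(v)$, the crew of $v$ proceeds as follows.
\begin{itemize}
\item In round $j\le\ell$, the $j$th leader, if there is one, asks the earlier leaders for the output of $v$. If it does not obtain the correct output, it tries $v$.
\item In round $\ell+1$, every member asks every leader that it trusts for the output. It \emph{complains} about each of these leaders that does not deliver the correct output, and no longer trusts that leader.
\item In round $\ell+2$, if there was a complaint, all members try $v$. We call this a \emph{fallback}. The supervisor then recomputes the leaders for the next task of the lane.
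\end{itemize}

\paragraph*{Keepers}
Let $\nu_0=n_0$ and $\nu_1=n$. For $i\in\{0,1\}$, the supervisor samples a \emph{pool} of
\[
N_i=\Big\lceil\frac{\epsilon\nu_i}{k^2B}+\log^2n\Big\rceil
\]
keepers and credits each with $B$ tokens. The number $T_i=N_iB$ of tokens in pool $i$ satisfies
\begin{equation}\label{eq:T}
\frac{\epsilon\nu_i}{k^2}+\log^6n\le T_i\le\frac{\epsilon\nu_i}{k^2}+O(\log^6n),
\qquad\text{so}\qquad T_0+T_1\le\frac{3\epsilon n}{k^2}.
\end{equation}

Each task $v\in V_i$ has a sequence of \emph{seats}, divided into consecutive \emph{tiers} $0,\dots,J-1$ of $k$ seats each. Every seat has a keeper, drawn independently and uniformly from pool $i$, and an \emph{executor}, which is a newly sampled worker. These choices are made when the tier \emph{opens}. A keeper with several seats acts separately for each. It never executes a task itself, so its seats do not compete for its one execution per round.

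Tier $0$ of $v$ opens in phase $\sigma(v)$. Suppose that a seat of $v$ opens in phase $a$. In round $\ell+3$ of that phase, its keeper asks the crew of $v$ and the keepers in all lower tiers of $v$ for the output of $v$. This costs no tokens. If the keeper obtains the correct output, it stores it and from then on only answers requests.

Otherwise it makes \emph{attempts} $1,2,\dots$, at most $J$ of them. Attempt $j$ takes place in round $\ell+3$ of phase $a+j-1$ and works as follows.
\begin{itemize}
\item The keeper pays $j$ tokens. If it cannot or does not pay, the seat makes no further attempts.
\item For every predecessor $u$ of $v$, it asks all keepers in tiers $0,\dots,j-1$ of $u$ for the output of $u$. If $v$ is initial, it asks the source instead.
\item If it now has everything that $v$ requires, the attempt \emph{succeeds} and is the last one. The keeper passes the data to the executor of the seat, which executes $v$ and returns the result in round $\ell+4$. The keeper stores the result if it is correct.
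\item Any other attempt \emph{fails}. If $j<J$, then tier $j$ of every predecessor of $v$ opens in the next phase, unless it is open already.
\end{itemize}

The target collects the output of a final task $v$ like the keeper of a seat that opens in phase $\sigma(v)+2$ and has $v$ as its only predecessor. It pays nothing and makes up to $J+1$ attempts. In attempt $j$ it asks the keepers in tiers $0,\dots,\min\{j,J\}-1$ of $v$ in order, and it stops at the first correct output.

Tier $j+1$ of a task opens at least one phase after tier $j$, whatever the adversary does. Indeed, it opens in the phase after some attempt $j+1$, and tier $j$ was open during that attempt. For $j\ge1$ this is due to the preceding attempt, and for $j=0$ it follows from the timetable.

\begin{theorem}\label{thm:main}
Let $\beta<1$ be a constant and $1/\sqrt{\log n}\le\epsilon\le1$. In the framework of Section~\ref{sec:model}, the strategy above has the following properties for every DAG and every adversary.
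\begin{enumerate}
\item It ends after $O(D+\log n)$ rounds. The target accepts no wrong output, and w.h.p.\ it obtains all final outputs.
\item Honest workers perform at most $(1+\epsilon)n$ executions in total.
\item The number of transmissions and the work of the supervisor are
\[
O\big(|E|+\epsilon nd+n\log^2(d/\epsilon)\big),
\]
w.h.p.\ and in expectation. For constant $\epsilon$ this is $O(nd)$.
\item W.h.p., every worker takes part in at most $d\cdot\polylog n$ transmissions.
\item The source sends $O(n_0+\log^6n)$ inputs in total. For each final task, the target takes part in $O(1)$ transmissions in expectation.
\end{enumerate}
\end{theorem}

\subsection{Analysis}

We use three standard inequalities~\cite{DP}. If $X$ is a sum of independent variables with values in $[0,z]$ and $\mu=\E[X]$, then the Chernoff bounds state that
\begin{equation}\label{eq:chernoff}
\Pr[X\ge R]\le2^{-R/z}\ \text{ for }R\ge6\mu,\qquad \Pr[X\le\mu/2]\le e^{-\mu/(8z)} .
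\end{equation}
If $F$ is a function of $n$ independent variables, each of which changes $F$ by at most $b$, then McDiarmid's inequality states that $\Pr[F\ge\E[F]+s]\le\exp(-2s^2/(nb^2))$.

By \eqref{eq:chernoff}, at least an $\alpha/2$-fraction of each pool is honest, except with probability $e^{-\Omega(\log^2n)}$. We fix two such pools. For the analysis, we imagine that every task has infinitely many tiers and that all keepers and executors are chosen in advance. A seat is \emph{good} if its keeper and its executor are honest. Seats are good independently, each with probability at least $\gamma$.

Let $h(v)\ge1$ be the position of the first good seat of $v$, and let $g(v)\ge0$ be its tier. In topological order, define
\[
f(v)=\begin{cases}-1&\text{if }g(v)=0,\\ g(v)+1&\text{if }g(v)\ge1,\end{cases}
\qquad
W(v)=\max\Big(\{0\}\cup\{f(u)+W(u):(u,v)\in E\}\Big),
\]
and $r(v)=1+g(v)+W(v)$. These quantities do not depend on the actions of the adversary.

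We first study the \emph{unmetered run}, which differs from the real run only in that honest keepers may overdraw their tokens. We begin with the runtime and show that $W(v)$ bounds the time spent waiting for the predecessors of $v$.

\begin{lemma}\label{lem:wait}
Suppose that $r(v)\le J$ for all $v$. Then the following holds in the unmetered run.
\begin{enumerate}
\item[(a)] A seat of $v$ with an honest keeper makes at most $W(v)+1$ attempts. If the seat is good and opens in phase $a$, then its keeper holds the output of $v$ from the start of phase $a+W(v)+1$ on.
\item[(b)] The target obtains the output of a final task $v$ within $r(v)+1$ attempts, and in its first attempt if $r(v)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) by induction in topological order. If the keeper obtains the output when the seat opens, there is nothing to show. If $v$ is initial, the first attempt succeeds. Otherwise, let the seat open in phase $a\ge\sigma(v)$ and let $u$ be a predecessor of $v$. We claim that every attempt $j\ge1+f(u)+W(u)$ that takes place yields the correct output of $u$.

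Suppose that $g(u)=0$. The first good seat of $u$ opens in phase $\sigma(u)\le a-2$, so by induction its keeper holds the output from phase $a-1+W(u)$ on. Since $j\ge W(u)$, it holds the output during attempt $j$, and it is asked because it is in tier $0$.

Suppose that $g(u)\ge1$. Then $j\ge g(u)+2+W(u)$, so attempt $g(u)$ has failed. Since $g(u)<J$, tier $g(u)$ of $u$ opened in phase $a+g(u)$ at the latest. By induction, the keeper of the first good seat of $u$ holds the output from phase $a+g(u)+W(u)+1\le a+j-1$ on. It is asked in attempt $j$ because $g(u)\le j-1$.

This proves the claim. Hence attempt $W(v)+1\le J$ succeeds if it takes place. In a good seat, the executor returns the correct output within the phase of the successful attempt, and (a) follows.

The proof of the claim also applies to the target, with $v$ in the role of $u$. So the target needs at most $\max\{1,1+f(v)+W(v)\}$ attempts, which gives (b). \qed
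\end{proof}

Call a task $v$ \emph{regular} if $r(v)=1$ and $\sum_{(u,v)\in E}h(u)\le Q_v$. Let $Z_v=0$ if $v$ is regular, and $Z_v=r(v)^3$ otherwise.

A \emph{path into $v$} is a directed path that ends in a predecessor of $v$. Its \emph{weight} is the sum of $f$ over its tasks. Thus $W(v)$ is the maximum of $0$ and the weights of all paths into $v$. Let $\mathcal R$ be the event that, for every $v$, we have $r(v)\le J$ and every path into $v$ with at least $2J$ tasks has negative weight.

\begin{lemma}\label{lem:tail}
For every task $v$ and every integer $x\ge1$, we have $\Pr[r(v)>x]\le4\theta^{-x}$ and $\E[Z_v]\le33/\theta$. Moreover, $\Pr[\mathcal R]\ge1-6n^{-c-1}$.
\end{lemma}
\begin{proof}
We have $\Pr[g(v)\ge j]\le e^{-\gamma kj}\le\theta^{-4j}$. Since $\theta\ge2^{96}$,
\[
\E[\theta^{g(v)}]\le\sum_{j\ge0}\theta^{-3j}\le2
\qquad\text{and}\qquad
\E[\theta^{f(v)}]\le\frac1\theta+\sum_{j\ge1}\theta^{1-3j}\le\frac2\theta .
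\]
Let $S_s$ be the sum of $\theta^{\mathrm{weight}(P)}$ over the paths $P$ into $v$ with $s$ tasks. There are at most $d^s$ such paths, and the values of $f$ along a path are independent. So $\E[S_s]\le(2d/\theta)^s\le\theta^{-s/2}$.

Since $\theta^{W(v)}\le1+\sum_{s\ge1}S_s$, we get $\E[\theta^{W(v)}]\le2$. The variable $W(v)$ depends only on proper ancestors of $v$, so it is independent of $g(v)$. Hence $\E[\theta^{r(v)-1}]\le4$, and Markov's inequality gives the first statement. Likewise, some path into $v$ with at least $2J$ tasks has nonnegative weight with probability at most $\sum_{s\ge2J}\theta^{-s/2}\le2\theta^{-J}$. As $\theta^{-J}\le n^{-c-2}$, a union bound over all tasks gives the statement on $\mathcal R$.

To bound $\sum_uh(u)$, reveal the seats of the predecessors one at a time, and move to the next predecessor whenever a good seat appears. Each revealed seat is good with probability at least $\gamma$, given the earlier ones. Since $d_v\le\gamma Q_v/2$,
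\[
\Pr\Big[\sum_{(u,v)\in E}h(u)>Q_v\Big]\le\Pr[\mathrm{Bin}(Q_v,\gamma)<d_v]\le e^{-\gamma Q_v/8}\le e^{-\gamma k}\le\theta^{-4}.
\]
Therefore $\E[Z_v]\le\theta^{-4}+\sum_{x\ge1}4(x+1)^3\theta^{-x}\le33/\theta$. \qed
\end{proof}

So the unmetered run succeeds w.h.p. To show that it coincides with the real run, we have to bound what honest keepers spend, and this is where the crews help. Call a lane \emph{sound} if all its tasks are regular and at least $\alpha t/2$ members of its crew are honest.

\begin{lemma}\label{lem:crew}
Suppose that $\mathcal R$ holds and that $v$ lies in a sound lane. In the unmetered run, some honest crew member holds the output of $v$ after round $\ell+2$ of phase $\sigma(v)$.
\end{lemma}
\begin{proof}
Let $w$ be any task of the lane. As $W(w)=0$, every predecessor $u$ of $w$ has $g(u)=0$ and $W(u)\le1$. By Lemma~\ref{lem:wait}, the keeper of seat $h(u)$, which is in tier $0$, holds the output of $u$ from the start of phase $\sigma(u)+2\le\sigma(w)$ on. Since $\sum_uh(u)\le Q_w$, an honest member that tries $w$ obtains everything it needs.

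Consequently, an honest leader always obtains the output of the current task and delivers it. No honest member ever complains about an honest member, so the honest members trust each other throughout.

Now consider the leaders for $v$. Some honest member is covered. Otherwise every honest member would still be trusted by at least $\alpha t/2$ uncovered members, and the supervisor would have continued the list. So some honest member trusts a leader. Either it receives the correct output from that leader, or it complains. In the second case there is a fallback, in which every honest member computes the output. \qed
\end{proof}

\begin{lemma}\label{lem:demand}
Suppose that $\mathcal R$ holds. In the unmetered run, a seat of $v$ with an honest keeper spends at most $r(v)^2$ tokens. It spends none if the lane of $v$ is sound or if its tier is at least $r(v)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wait}, the seat makes at most $r(v)$ attempts, which gives the first bound. If the lane is sound, then by Lemma~\ref{lem:crew} the keeper obtains the output from the crew when the seat opens.

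A tier $j\ge r(v)$ opens at least $j-g(v)\ge W(v)+1$ phases after tier $g(v)$. By Lemma~\ref{lem:wait}, the keeper of the first good seat of $v$ holds the output by then. That seat is in a lower tier, so again the output is obtained without an attempt. \qed
\end{proof}

The honest keepers of pool $i$ therefore spend at most
\[
Y_i=\sum_{v\in V_i\text{ in an unsound lane}}k\,r(v)^3
\]
tokens together. This bound does not depend on how many tiers the adversary causes to open.

\begin{lemma}\label{lem:total}
With probability $1-O(n^{-c-1})$, the event $\mathcal R$ holds and $Y_i\le\alpha T_i/12$ for $i=0,1$.
\end{lemma}
\begin{proof}
Let $U_i$ be the number of lanes of $V_i$ with fewer than $\alpha t/2$ honest crew members. A lane with an irregular task contributes at most $km\max_vZ_v$ to $Y_i$, where $v$ ranges over the lane. Any other unsound lane contributes at most $km$ and is counted by $U_i$. Thus
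\begin{equation}\label{eq:Y}
Y_i\le km\,U_i+km\sum_{v\in V_i}Z_v .
\end{equation}
Each of the following estimates fails with probability $O(n^{-c-1})$.

\emph{The crews.} By \eqref{eq:chernoff}, each lane is counted by $U_i$ with probability at most $e^{-\alpha t/8}\le\epsilon/k^4$, independently of the others. Applying \eqref{eq:chernoff} again gives $U_i\le6(\epsilon/k^4)(2|V_i|/m+1)+(c+2)\log n$. Hence $km\,U_i\le12\epsilon\nu_i/k^3+O(\log^3n)$.

\emph{The initial tasks.} For $v\in V_0$, the variable $Z_v$ depends only on the seats of $v$. So the variables $\min\{Z_v,J^3\}$ are independent, and they equal $Z_v$ on $\mathcal R$. By \eqref{eq:chernoff} and Lemma~\ref{lem:tail}, their sum is at most $198n_0/\theta+(c+2)J^3\log n$. With \eqref{eq:C}, this yields $km\sum_{v\in V_0}Z_v\le198\epsilon n_0/k^3+O(\log^5n)$.

\emph{The other tasks.} If $J=1$, then $\theta\ge n^{c+2}$, and all $Z_v$ are zero by Lemma~\ref{lem:tail} and Markov's inequality.

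Let $J\ge2$. Then $J\le2(c+2)\ln n/\ln\theta$, and so $d^{2J}\le n^{4(c+2)/C}\le n^{1/8}$. Define $Z'_v$ like $Z_v$, but use only paths with fewer than $2J$ tasks for $W(v)$, and cap the result at $J^3$. Then $Z'_v\le Z_v$, with equality on $\mathcal R$. The variable $Z'_v$ depends only on the seats of $v$ and of its ancestors at distance less than $2J$. Hence the seats of one task affect at most $d^{2J}$ of these variables, and they change $\sum_vZ'_v$ by at most $n^{1/8}J^3$. By McDiarmid's inequality, $\sum_vZ'_v\le33n/\theta+n^{3/4}$ except with probability $\exp(-2n^{1/4}/J^6)$. Since $k$, $m$ and $1/\epsilon$ are $O(\log n)$, this and \eqref{eq:C} give $km\sum_{v\in V_1}Z_v\le34\epsilon n/k^3$.

Inserting these estimates into \eqref{eq:Y} shows that $Y_i\le210\epsilon\nu_i/k^3+O(\log^5n)$. By \eqref{eq:C} and \eqref{eq:T}, this is at most $\alpha T_i/12$. \qed
\end{proof}

Next, we show that this demand is spread evenly over the keepers.

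\begin{lemma}\label{lem:tokens}
There is an event $\mathcal G\subseteq\mathcal R$ of probability $1-O(n^{-c-1})$ on which the bounds of Lemma~\ref{lem:total} hold and, for every adversary, the real run equals the unmetered run.
\end{lemma}
\begin{proof}
Condition on the crews and, for every seat, on whether its keeper and its executor are honest. This determines all $r(v)$ and which lanes are sound. Suppose that the conclusion of Lemma~\ref{lem:total} holds.

Give a seat of $v$ the \emph{charge} $r(v)^2$ if its keeper is honest, its tier is less than $r(v)$ and the lane of $v$ is unsound. Give all other seats the charge $0$. The charges are now fixed numbers in $[0,J^2]$, and those of $V_i$ add up to at most $Y_i$.

Under our conditioning, the honest keepers of the seats are still independent and uniform among the honest members of their pool. The total charge of a given honest keeper of pool $i$ is therefore a sum of independent variables with mean at most $2Y_i/(\alpha N_i)\le B/6$. By \eqref{eq:chernoff}, it reaches $B$ with probability at most $2^{-B/J^2}=2^{-\Omega(\log^2n)}$. There are at most $n$ keepers, so by a union bound we may add to $\mathcal G$ that no total charge reaches $B$.

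By Lemma~\ref{lem:demand}, no honest keeper then overdraws its tokens in the unmetered run. The two runs can only differ from the first overdraft on, so they are equal. \qed
\end{proof}

The run has $2K+J+2=O(D+\log n)$ phases of constant length, and these include all attempts of the target. So Lemmas~\ref{lem:wait} and~\ref{lem:tokens} prove part~1 of the theorem. We turn to the work of the workers and the supervisor.

\begin{lemma}\label{lem:exec}
In every run, honest workers perform at most $(1+\epsilon)n$ executions.
\end{lemma}
\begin{proof}
An honest leader executes a task only on correct data, and all later honest leaders copy its result. So rounds $1,\dots,\ell$ contribute at most one honest execution per task.

Every fallback follows a complaint, which deletes one of the $t^2$ trust relations of the crew for good. Hence the fallbacks of a lane involve at most $t^3$ tries, whether or not the lane is sound. Over all lanes, these are at most $t^3(2n/m+2)\le\epsilon n/4+2t^3\le\epsilon n/2$ tries.

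Every execution by an executor belongs to an attempt, which costs at least one token. By \eqref{eq:T}, there are at most $3\epsilon n/k^2\le\epsilon n/2$ of these. \qed
\end{proof}

\begin{lemma}\label{lem:comm}
The number of transmissions and the work of the supervisor are $O(|E|+\epsilon nd+nk^2)$, on $\mathcal G$ and in expectation. With probability $1-O(n^{-c-1})$, every worker takes part in at most $d\cdot\polylog n$ transmissions.
\end{lemma}
\begin{proof}
Outside of fallbacks, the crew of $v$ causes at most $\ell(\ell+Q_v+t)=O(d_v+k)$ transmissions. The at most $\epsilon n/2$ tries in fallbacks cause $O(d+k)$ each. Opening tier $0$ of a task causes $kt=O(k^2)$.

Attempt $j$ of a keeper causes at most $dkj$ requests and $d+1$ transfers with the executor. It opens at most $d$ tiers, and each opening causes $k(t+kj)$ requests. These are $O(dk^2j)$ transmissions for $j$ tokens. By \eqref{eq:T}, all attempts of all keepers, honest or not, cause $O(\epsilon nd)$ transmissions.

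So far the bounds hold in every run. It remains to count the attempts of the target, with the openings that they cause. Attempt $j$ causes $O(k^2j)$ transmissions. On $\mathcal G$, a final task $v$ thus accounts for $O(k^2r(v)^2)$ transmissions by Lemma~\ref{lem:wait}. Tasks with $r(v)>1$ lie in unsound lanes, so the total is $O(nk^2+k(Y_0+Y_1))=O(nk^2)$. Outside of $\mathcal G$, and also if the pools are not as assumed, the total is $O(nk^2J^2)$. This adds $o(1)$ to the expectation.

The supervisor needs $O(n+|E|)$ steps for the timetable and the pools, and $O(1)$ steps per transmission, crew member, opened seat, attempt and complaint. It computes the leaders of a lane at most $t^2+1$ times, in $O(t^2)$ steps each. Over all lanes, these are $O(t^4(n/m+1))=O(nk)$ steps.

Finally, consider a single worker. An executor takes part in at most $d+1$ transmissions. A crew member takes part in $O(d+\log n)$ for each of its at most $m$ tasks. A seat exchanges data only with the source, the target, its executor, and the crews and seats of its own task and of at most $2d$ adjacent tasks. It does so $O(J)$ times with each, which gives $O(d\log^2n)$ transmissions. A keeper of pool $i$ has at most $|V_i|kJ/N_i\le k^3JB/\epsilon$ seats in tiers below $J$ in expectation. By \eqref{eq:chernoff} and a union bound, every keeper has at most $\polylog n$ such seats with the stated probability. \qed
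\end{proof}

The last step is to bound the work of the source and the target.

\begin{lemma}\label{lem:io}
In every run, the source sends $O(n_0+\log^6n)$ inputs. For each final task, the target takes part in $O(1)$ transmissions in expectation.
\end{lemma}
\begin{proof}
Only the crews and seats of $V_0$ may ask the source. Leaders do so at most $\ell n_0$ times in rounds $1,\dots,\ell$, and fallbacks cause at most $t^3(2n_0/m+1)$ requests. Every request of a keeper costs at least one of the $T_0$ tokens of pool $0$. By \eqref{eq:T}, the sum is $O(n_0+\log^6n)$.

Let $v$ be final and suppose that $\mathcal G$ holds. If $r(v)=1$, the target stops in its first attempt, at seat $h(v)$ at the latest. Otherwise it makes at most $k(r(v)+1)^2\le2kZ_v$ requests. We have $\E[h(v)+2kZ_v]\le1/\gamma+66k/\theta=O(1)$. The remaining outcomes have probability $O(n^{-c-1})$ and cause at most $kJ(J+1)=O(\log^2n)$ requests. \qed
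\end{proof}

The failure probabilities above add up to $O(n^{-c-1})\le n^{-c}$. Since $k=O(\log(d/\epsilon))$, Lemmas~\ref{lem:exec}, \ref{lem:comm} and~\ref{lem:io} give parts 2 to 5, and the proof of Theorem~\ref{thm:main} is complete.

\section{The Case of an Honest Majority}\label{sec:majority}

By Theorem~\ref{thm:main}, the work of the source is linear once there are at least $\log^6n$ inputs. If $\beta<1/2$, a vote handles the remaining case. Here we also assume that honest workers can verify inputs, which the initial lists of~\cite{ASW} require as well.

\begin{corollary}
If $\beta<1/2$ is a constant and honest workers can verify inputs, then the strategy can be modified so that the source sends $O(n_0)$ inputs in expectation, while the other bounds of Theorem~\ref{thm:main} continue to hold.
\end{corollary}
\begin{proof}
We may assume that $n_0<\log^6n$. The supervisor samples a quorum of $q=\Theta(\log n)$ workers. For a suitable constant, more than half of them are honest with probability $1-n^{-c-1}$.

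For all inputs in parallel, repeat the following step up to $\lceil(c+2)\log n\rceil$ times. The source sends the input to a new worker, which forwards it to all quorum members. The members verify it and report to the supervisor. The input is \emph{deposited}, and its repetitions stop, once more than $q/2$ members confirm it.

Suppose that the quorum has an honest majority. Then every step with an honest forwarder deposits the input. So each input is sent at most twice in expectation, and all inputs are deposited except with probability $n^{-c-1}$. Every deposited input is held by an honest member. A quorum without an honest majority adds only $o(1)$ to the expected number of sends per input.

Now run the strategy of Section~\ref{sec:dag} with $c+1$ in place of $c$, and replace every request to the source by requests to all quorum members. An honest worker still obtains the correct input from each such request, so the analysis is unchanged. The modification adds $O(\log n)$ rounds and, by Lemma~\ref{lem:io}, only $\polylog n$ transmissions. \qed
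\end{proof}

\section{The Case of Single-Use Workers}\label{sec:single}

A crew member may execute up to $m$ tasks. We now show that this feature cannot be dropped. Call a strategy \emph{single-use} if no worker performs more than one execution. We treat tasks as black boxes: a correct output can only be created by executing the task on correct data. Communication is unrestricted.

Let $G_{d,D}$ consist of $D+1$ levels of $d$ tasks, with all edges between consecutive levels. The same graph is used in~\cite{ASW} to show the limits of their rollback strategy.

\begin{theorem}\label{thm:lower}
Let $0<\beta<1$ and $\kappa\ge1$ be constants, let $d$ be sufficiently large, and let each worker be adversarial with probability exactly $\beta$. There is an adversary against which every single-use strategy for $G_{d,D}$ with at most $\kappa n$ honest executions in expectation needs $\Omega(D\log^*d)$ rounds with probability at least $1/2$.
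\end{theorem}
\begin{proof}
Adversarial workers follow the strategy, except that their executions produce no result. A \emph{start} is an execution begun on correct data by any worker. Before its only execution, nothing reveals whether a worker is honest. So, given the history, the starts of a round produce no result independently with probability $\beta$.

In particular, the expected number of starts is at most $\kappa n/(1-\beta)$. Put $\lambda=8\kappa/(1-\beta)$. By Markov's inequality, with probability at least $3/4$ there are at most $\lambda n/2$ starts. In that case at least half of the levels receive at most $\lambda d$ starts.

Consider a round in which a level has $d/y$ unfinished tasks and receives at most $\lambda d$ starts. At least $d/(2y)$ of these tasks receive at most $2\lambda y$ starts each. They stay unfinished independently, each with probability at least $\beta^{2\lambda y}$. Let $A=4\beta^{-2\lambda}$. Since $4y\le4^y$ for $y\ge1$, at least $2d/A^y$ tasks stay unfinished in expectation. If $A^y\le\sqrt d$, then by \eqref{eq:chernoff} at least $d/A^y$ stay unfinished, except with probability $e^{-\sqrt d/4}$.

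Let $y_0=1$ and $y_{j+1}=A^{y_j}$, and let $R=\Theta(\log^*d)$ be the largest index with $y_R\le\sqrt d$. Call a level \emph{lucky} if it is finished with at most $\lambda d$ starts within $R$ rounds of becoming executable. As long as the level has received at most $\lambda d$ starts and the exception above has not occurred, induction shows that at least $d/y_j$ of its tasks are unfinished after $j\le R$ rounds. Hence a level is lucky with probability at most $Re^{-\sqrt d/4}\le1/16$. By Markov's inequality, with probability at least $3/4$ at most a quarter of the levels are lucky.

So with probability at least $1/2$, at least a quarter of the levels receive at most $\lambda d$ starts and are not lucky. None of these is finished within $R$ rounds. A level becomes executable only when the previous one is finished, so the computation needs at least $(D+1)R/4$ rounds. \qed
\end{proof}

For $D\ge\log n$ and growing $d$, no single-use strategy can therefore satisfy both parts 1 and 2 of Theorem~\ref{thm:main}.

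\section{Conclusion}

Given verifiable outputs and workers that stay available, a supervisor can evaluate any task graph in $O(D+\log n)$ rounds with $(1+\epsilon)n$ honest executions and $O(nd)$ transmissions, w.h.p., for all constants $\beta<1$ and $\epsilon>0$. Both mechanisms behind this result judge a worker over several tasks. The crews limit how often it can fail to deliver, and the tokens limit how often it can ask for a repair.

Three questions remain open. First, can the load of a single worker be reduced from $d\cdot\polylog n$ to $O(d)$ per round while keeping these totals? Second, is an additive term for the source necessary when $\beta\ge1/2$? Third, which runtime is possible with $O(n+|E|)$ transmissions when the average degree is much smaller than $d$?

\begin{thebibliography}{9}

\bibitem{AHKSW}
J.~Augustine, H.~Hillebrandt, M.~Kumar, C.~Scheideler, and J.~Werthmann.
Supervised distributed computing: Efficiency and robustness under a majority of adversarial workers.
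arXiv:2605.14784, 2026.

\bibitem{ASW}
J.~Augustine, C.~Scheideler, and J.~Werthmann.
Supervised distributed computing.
arXiv:2503.11600, 2025.

\bibitem{APPT}
B.~Awerbuch, B.~Patt-Shamir, D.~Peleg, and M.~Tuttle.
Adaptive collaboration in peer-to-peer systems.
In \emph{Proc.\ ICDCS}, 2005.

\bibitem{BH}
Z.~Beerliov\'a-Trub\'iniov\'a and M.~Hirt.
Efficient multi-party computation with dispute control.
In \emph{Proc.\ TCC}, 2006.

\bibitem{Brent}
R.~P. Brent.
The parallel evaluation of general arithmetic expressions.
\emph{Journal of the ACM}, 21(2), 1974.

\bibitem{DP}
D.~P. Dubhashi and A.~Panconesi.
\emph{Concentration of Measure for the Analysis of Randomized Algorithms}.
Cambridge University Press, 2009.

\bibitem{LW}
C.~Lenzen and R.~Wattenhofer.
Tight bounds for parallel randomized load balancing.
In \emph{Proc.\ STOC}, 2011.

\bibitem{Ranade}
A.~G. Ranade.
How to emulate shared memory.
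\emph{Journal of Computer and System Sciences}, 42(3), 1991.

\bibitem{WXSD}
J.~Wan, H.~Xiao, E.~Shi, and S.~Devadas.
Expected constant round Byzantine broadcast under dishonest majority.
In \emph{Proc.\ TCC}, 2020.

\end{thebibliography}

\end{document}
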